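# Full-Graph vs. Nearly Full Fan-Out: The Worst-Case Error Floor of One-Layer ReLU GNNs Trained on Independently Sampled Neighborhoods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu, Zheng, Su and Wu treat full-graph training of graph neural networks (GNNs) as the endpoint of mini-batch training, and give upper bounds that improve with the fan-out size. We determine how much a larger fan-out can help any algorithm. We study a one-layer ReLU GNN with mean aggregation, squared loss, bounded weights, bounded features of dimension at least two, and arbitrary binary labels. Training nodes are drawn independently. Each draw reveals $\beta<d$ of the node's $d$ neighbors, without node identifiers, while testing uses all neighbors. We prove three results. 1) With unlimited batch size and iterations, the least worst-case excess test risk is
$$\Theta\Big(\frac{1}{d\ln\frac{d}{d-\beta}}\Big).$$
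Omitting one neighbor thus leaves an error of order $1/(d\ln d)$, the same order as omitting $d^{0.99}$. 2) For small target errors at least a constant multiple of this floor, we determine the logarithm of the required number of draws up to constant factors, at fixed feature dimension. 3) For $\beta\ge d/2$, large $d$ and fixed feature dimension, reaching such a multiple of the floor takes $\binom d\beta^{\Theta(1)}$ draws.

## 1 INTRODUCTION

Mini-batch GNN training selects $b$ training nodes per iteration and $\beta$ neighbors of each [2]. The trained weights are then applied to complete neighborhoods. Full-graph training has no such mismatch.

Liu et al. [1] compare the two approaches on a one-layer ReLU GNN with mean square error (MSE). For Gaussian features and labels produced by ground-truth weights, they bound the number of iterations needed to reach a small training loss. For bounded features and weights, they bound the generalization gap using a Wasserstein term that depends on $\beta$ and $b$. Both results are upper bounds for gradient training. They leave open how much error comes from the optimizer and how much from the neighbors it never sees.

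**Research questions.** *1) How many iterations does the best algorithm need at batch size $b$ and fan-out size $\beta$? 2) What error remains after unlimited training, and how does it behave as $\beta$ approaches the degree $d$?*

We answer both in the worst case over bounded features and binary labels, for algorithms that receive independent sampled neighborhoods without node identifiers. Our contributions are as follows.

▹ We construct a finite $d$-regular graph with two labelings that no number of fan-out-$\beta$ samples can distinguish. Any choice of weights has excess risk $\Omega\big(1/(d\ln\frac d{d-\beta})\big)$ under one of them.

▹ We give a corrected loss that attains this order for every $1\le\beta<d$. The matching bounds extend to non-regular graphs with mean aggregation.

▹ We bound the cost of approaching the floor from both sides, with matching exponents up to constants.

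The main new regime is $d-\beta=o(d)$, where mini-batch training approaches full-graph training. To our knowledge, neither side of the logarithmic law was known there.

## 2 BACKGROUND AND MOTIVATION

### 2.1 The Bias of Neighbor Sampling

Sampling inside a nonlinearity biases the loss. For Lipschitz losses, the usual plug-in estimate has bias $O(\beta^{-1/2})$ [3], and extrapolation reduces the bias under additional smoothness [4]. The lower bounds in [3] concern oracles with prescribed bias, so they do not constrain algorithms that correct it. Wang et al. [5] bound the bias of node subsampling in GNNs from above. Historical embeddings [6] accumulate information across visits to an identified node, and lie outside our model.

### 2.2 Motivations and Challenges

**Closest work.** Suppose each of $N$ coins is tossed $\beta$ times. Tian et al. [7] and Vinayak et al. [8] obtain the rates $1/\beta$ and $1/\sqrt{\beta\ln N}$ for learning the distribution of the coins' biases. Our rates take these known forms when $\beta\le d/2$. Independent tosses, however, never exhaust a neighborhood.

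Finite populations appear in the study of bounded indistinguishability [10]. For symmetric distributions on bits, Williamson [11] gives nearly sharp bounds on how subsampling damps polynomials. His damping exponent at degree $1/\epsilon$ has the same order as our iteration exponent for $\epsilon\ge1/\beta$.

**Challenges.** At $\beta=d-1$, indistinguishable distributions on bits separate the ReLU loss by only $O(d^{-3/2})$. A method valid for all Lipschitz losses cannot have bias below order $1/d$. Discussion 4.1 explains both facts. The answer $1/(d\ln d)$ lies strictly between them.

Our lower bound uses the signed-measure method [9, 10], but packs about $\ln\frac d{d-\beta}$ bits into each feature. Our upper bound starts from the Horvitz–Thompson product estimator of priority sampling [12, 13] and rotates it by a phase learned from half of the neighborhood. As in deconvolution [14], frequencies at which a characteristic function is small cause difficulty. We control them with the classical logarithmic integral inequality [15].

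## 3 PRELIMINARIES

### 3.1 Notation

Fix $1\le\beta<d$, and let $k=d-\beta$ be the number of omitted neighbors. A *labeled neighborhood* is a tuple $(y,\mathbf x_0,\dots,\mathbf x_d)$, where $y$ and $\mathbf x_0$ belong to the node itself. An *instance* is a distribution $P$ of such tuples, for example the uniform distribution over the labeled nodes of a graph.

On a $d$-regular graph, the normalized aggregation of [1] is $\bar{\mathbf x}=\frac1{d+1}\sum_{j=0}^d\mathbf x_j$. With their activation $\sigma(u)=\sqrt2\max(u,0)$, the test risk and excess risk are
$$L(\mathbf w)=\tfrac12\mathbb E_P\big(\sigma(\mathbf w\cdot\bar{\mathbf x})-y\big)^2,\qquad \mathcal E(\mathbf w)=L(\mathbf w)-\min_{\|\mathbf w'\|_2\le1}L(\mathbf w').$$
MSE with one-hot labels is a sum of such terms, so we treat one output coordinate.

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\asymp$ for equality up to constant factors.

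### 3.2 Assumptions

**Assumption 3.1.** Labels lie in $\{0,1\}$. Features and weights lie in the Euclidean unit ball of $\mathbb R^r$, with $r\ge2$.

**Assumption 3.2.** Each of $T$ iterations supplies $b$ observations, and all $N=bT$ observations are independent. An observation draws a tuple from $P$ and a uniform $\beta$-subset $J\subset[d]$, and reveals $(y,\mathbf x_0,(\mathbf x_j)_{j\in J})$. An algorithm is any randomized map from the observations to a weight vector.

This includes SGD and Adam on any loss computed from the observations, with unlimited memory and computation. It also describes one pass over disjoint, independently generated neighborhoods, where identifiers carry no information.

**Definition 1.** *Let $N^*(\epsilon)$ be the least $N$ for which some algorithm has expected excess risk at most $\epsilon$ on every instance, or $\infty$ if there is none. Define*
$$\epsilon_*=\epsilon_*(d,\beta)=\frac1{d\ln(d/k)},\qquad H(\epsilon)=\frac{k}{\beta\epsilon(1+d\epsilon)}.$$

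The optimal number of iterations is $\lceil N^*(\epsilon)/b\rceil$. Since $\beta/d\le\ln(d/k)\le\beta/k$,
$$\frac k{d\beta}\le\epsilon_*\le\frac1\beta.\tag{1}$$

## 4 THEORETICAL ANALYSIS

Both theorems hold under Assumptions 3.1 and 3.2. Complete proofs are in Appendix B.

### 4.1 Convergence

**Theorem 1.** (Iterations to a target test risk). *There are absolute constants $c,C>0$ such that, whenever $C\epsilon_*\le\epsilon\le c$,*
$$\frac1\epsilon\,e^{cH(\epsilon)}\;\le\;N^*(\epsilon)\;\le\;\frac{Cr\ln(2/\epsilon)}{\epsilon^2}\,e^{CH(\epsilon)}.$$
*The upper bound holds for all $C\epsilon_*\le\epsilon\le1$.*

**Takeaway 4.1.** The sample mean fluctuates at scale at most of order $\epsilon_0=\sqrt{k/(d\beta)}$. For $\epsilon\ge1/d$ we have $H\asymp(\epsilon_0/\epsilon)^2$, so accuracy far below that scale is exponentially expensive. For $\epsilon\le1/d$, the exponent changes to $H\asymp k/(\beta\epsilon)$.

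**Takeaway 4.2.** Fix $r$, and let $d$ be large and $\beta\ge d/2$. At $\epsilon=C\epsilon_*$ we have $H\asymp k\ln(d/k)\asymp\ln\binom dk$ and $\ln(1/\epsilon)=O(\ln\binom dk)$. Hence $N^*(C\epsilon_*)=\binom d\beta^{\Theta(1)}$. This is polynomial in $d$ exactly when the number of omitted neighbors is bounded.

### 4.2 Generalization

**Theorem 2.** (The fan-out floor). *There are absolute constants $c,C>0$ such that, for all $1\le\beta<d$:*

*(a) There are a finite $d$-regular graph with features, and two labelings of the same set of nodes, with identical observation laws. For every algorithm and all $b,T$, the expected excess risk is at least $c\epsilon_*$ under one of the labelings.*

*(b) Some algorithm attains expected excess risk at most $C\epsilon_*$ on every instance, using finitely many observations.*

**Corollary 3.** (Non-regular graphs). *Let the degree have a fixed, finitely supported law $\nu$, and use mean aggregation. Suppose each observation also reveals the degree, and neighborhoods with $d\le\beta$ are seen in full. As $N\to\infty$, the least worst-case expected excess risk tends to a limit of order $\sum_{d>\beta}\nu_d\,\epsilon_*(d,\beta)$.*

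**Takeaway 4.3.** The floor changes slowly near the full-graph endpoint and then drops to zero.

| Fan-out size | Order of the floor |
|---|---|
| $\beta\le d/2$ | $1/\beta$ |
| $\beta\approx0.99d$ | $1/d$ |
| $\beta\approx d-d^{0.99}$ | $1/(d\ln d)$ |
| $\beta=d-1$ | $1/(d\ln d)$ |
| $\beta=d$ | $0$ |

**Discussion 4.1: why bits and general Lipschitz bounds do not suffice.** A signed measure on $\{\pm1\}^d$ with vanishing $(d-1)$-marginals is a multiple of parity. By the identity $|u|=\frac1\pi\int(1-\cos tu)t^{-2}dt$, the correlation of parity with $|\sum_ja_j|/d$ is at most
$$\frac1{\pi d}\int_{\mathbb R}|\sin t|^d\,t^{-2}\,dt=O(d^{-3/2}).$$
On the other hand, parity divided by $d$ is a 1-Lipschitz function of $\sum_ja_j/d$. Every estimator of that function from $d-1$ coordinates has worst-case bias at least $1/d$. Theorem 2 therefore depends both on real-valued features and on ReLU having a single kink.

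**Discussion 4.2: how far the bounds of [1] can be improved.** Our results do not contradict the convergence bounds of [1], which concern training loss under Gaussian features and ground-truth weights. They show that these bounds cannot become distribution-free guarantees of arbitrarily small excess test risk at any $\beta<d$, for any optimizer in our model.

Likewise, take any objective computed from the observations. Its expectation is the same under both labelings in Theorem 2(a). By Eq. (2) below, it differs from the test risk at $\mathbf w=\mathbf e_1$ by at least $c\epsilon_*$ under one of them. Thus $\epsilon_*$ is also the best order for a two-sided bound on the expected training–testing discrepancy, and Lemma 8 attains it.

## 5 FUTURE WORK

**Efficient training.** Our algorithm searches a net of weight vectors, which takes time exponential in $r$. Its constants are large, so the results give orders of growth rather than tuning advice for small degrees.

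**Other settings.** We do not treat deeper GNNs, lower bounds for noiseless labels, or repeated passes without replacement over a fixed training set.

## 6 CONCLUSION

For one-layer ReLU GNNs trained on independent neighborhood samples, the worst-case price of fan-out $\beta$ has order $1/(d\ln\frac d{d-\beta})$. Additional iterations and larger batches can reach this order but cannot remove the error. Once all but $d^{0.99}$ neighbors are sampled, only constant-factor gains remain until the last neighbor is included.

## A NOTATIONS

| Symbol | Meaning |
|---|---|
| $d,\ \beta,\ k$ | Degree, fan-out size, number of omitted neighbors |
| $b,\ T,\ N$ | Batch size, iterations, total observations $bT$ |
| $J$ | Set of sampled neighbors |
| $\epsilon_*,\ H$ | Error floor, iteration exponent |
| $\mathbf e_1,\mathbf e_2$ | First two coordinate vectors of $\mathbb R^r$ |

## B PROOFS FROM SECTION 4

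### B.1 Lower Bounds

#### B.1.1 Expressions for the loss

Let $(a,s)$ be a random element of $[-1,1]^d\times\{\pm1\}$ with the same law as $(-a,s)$. Put
$$\bar a=\frac1{d+1}\sum_{j=1}^da_j,\qquad\alpha_1=\mathbb E|\bar a|,\qquad\alpha_2=\mathbb E\bar a^2,\qquad\gamma=\mathbb E[s|\bar a|].$$
Define instances $P_\pm$ by mixing three types of neighborhood.

1. With probability $1/4$: $\mathbf x_0=0$, $\mathbf x_j=a_j\mathbf e_1$ for $j\ge1$, and $y=(1\pm s)/2$.
2. With probability $1/4$: $\mathbf x_0=0$, $\mathbf x_j=a_j\mathbf e_2$ for $j\ge1$, and $y=(1\mp s)/2$.
3. With probability $1/2$: all features equal one vector chosen uniformly from the four vectors $(\pm\mathbf e_1\pm\mathbf e_2)/\sqrt2$, and $y=1$.

**Lemma 1.** *Let $\mathrm{TV}_N$ be the total variation distance between $N$ observations from $P_+$ and from $P_-$. Every algorithm has expected excess risk at least $\frac{|\gamma|}{24}(1-\mathrm{TV}_N)$ on one of these instances.*

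*Proof.* Let $u=\mathbf w\cdot\bar{\mathbf x}$. Since $(u,y)$ and $(-u,y)$ have the same law, $L=\frac12\mathbb Eu^2-\frac1{\sqrt2}\mathbb E[y|u|]+\frac12\mathbb Ey$. Evaluating the three types gives
$$L_\pm(\mathbf w)=L_0(\mathbf w)\mp\frac\gamma{8\sqrt2}\big(|w_1|-|w_2|\big),\tag{2}$$
where
$$L_0(\mathbf w)=\frac38+\frac{1+\alpha_2}8(w_1^2+w_2^2)-\frac14\max(|w_1|,|w_2|)-\frac{\alpha_1}{8\sqrt2}(|w_1|+|w_2|).$$

Let $\mathbf q=\frac14\mathbf e_1+\frac{\alpha_1}{8\sqrt2}(\mathbf e_1+\mathbf e_2)$, so $\|\mathbf q\|_2<1/2$. By Cauchy–Schwarz, $L_0$ is minimized over the unit ball at $t\mathbf q$, where $t=\min\{4/(1+\alpha_2),1/\|\mathbf q\|_2\}\ge2$. This minimizer has $|w_1|-|w_2|\ge1/2$, and swapping its two coordinates gives another minimizer. Hence
$$\min L_\pm\le\min L_0-\frac{|\gamma|}{16\sqrt2}.$$
Since $L_++L_-=2L_0$, every $\mathbf w$ satisfies $\mathcal E_+(\mathbf w)+\mathcal E_-(\mathbf w)\ge|\gamma|/(8\sqrt2)$. Integrate this against the common part of the two output laws, whose mass is at least $1-\mathrm{TV}_N$. ∎

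**Definition 2.** *A $(\Gamma,\tau)$-witness for $(d,\beta)$ is a finitely supported signed measure $\psi$ on $[-1,1]^d$ such that:*

- *$\|\psi\|_1=1$, and $\psi$ is invariant under $a\mapsto-a$;*
- *$\big|\int|\sum_ja_j|\,d\psi\big|\ge\Gamma d$;*
- *every marginal on at most $\beta$ coordinates has $\ell_1$-norm at most $\tau$.*

Given a witness, draw $a\sim|\psi|$ and let $s$ be the sign of $\psi(a)$. Then $|\gamma|\ge\Gamma/2$. Conditionally on the type and on $J$, the two observation laws are at total variation distance at most $\tau$. Lemma 1 therefore gives
$$\max_\pm\mathbb E\,\mathcal E_\pm\ge\frac\Gamma{48}(1-N\tau).\tag{3}$$

**Replication.** If $\beta<d/2$, a $(\Gamma,\tau)$-witness for $(2\beta,\beta)$ yields a $(\Gamma/2,\tau)$-witness for $(d,\beta)$. Repeat each coordinate $\lfloor d/(2\beta)\rfloor\ge d/(4\beta)$ times and pad with zeros. The sum is multiplied by the repetition count, and any $\beta$ new coordinates depend on at most $\beta$ old ones.

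#### B.1.2 Lemmas

Fix a smooth even probability density $\chi$ supported on $\{1\le|t|\le2\}$. Let $\varphi(x)=\int\chi(t)e^{itx}dt$. This is a real, even Schwartz function with $\varphi(0)=1$.

Let $m$ be a positive even integer, $n=md$, and $0<\theta\le1$. Divide $n$ independent uniform signs into $d$ blocks of size $m$, and let $a_j$ be the mean of block $j$. Set
$$R=\frac m2\sum_ja_j\in\mathbb Z,\qquad\Phi=\varphi(\theta R),\qquad p_l=\Pr(R=l).$$
Note that $p_0=2^{-n}\binom n{n/2}\ge(2n)^{-1/2}$.

**Lemma 2.** *There are absolute constants $C_0,C_1\ge1$ such that, if $n\theta^2\ge C_0$,*
$$\mathbb E|\Phi|\le\frac{C_1p_0}\theta,\qquad-\mathbb E[|R|\Phi]\ge\frac{p_0}{4\theta^2}.$$

*Proof.* Fourier inversion and the bound $\cos x\le e^{-x^2/2}$ on $[-\pi/2,\pi/2]$ give
$$0\le p_0-p_l=\frac1{2\pi}\int_{-\pi}^\pi\cos^n(t/2)(1-\cos lt)\,dt\le\frac{Cl^2}{n^{3/2}}\le\frac{Cp_0l^2}n.$$
The rapid decay of $\varphi$ gives $\sum_l|l|^h|\varphi(\theta l)|\le C\theta^{-h-1}$ for $h=0,1,3$. The case $h=0$ proves the first claim.

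As $\rho\uparrow1$, the sum $\sum_l|l|\rho^{|l|}e^{ilt}$ tends to $-1/(2\sin^2(t/2))$, uniformly on $\theta\le|t|\le2\theta$. Therefore
$$-\sum_l|l|\varphi(\theta l)=\int\frac{\chi(t)\,dt}{2\sin^2(\theta t/2)}\ge\frac1{2\theta^2}.$$
Using the case $h=3$ to replace $p_l$ by $p_0$, we obtain
$$-\mathbb E[|R|\Phi]\ge p_0\Big(\frac1{2\theta^2}-\frac C{n\theta^4}\Big).$$
This proves the second claim for large $C_0$. ∎

**Lemma 3.** *(a) If $n\theta^2\ge C_0$, there is a witness with*
$$\Gamma=\frac1{2C_1m\theta d},\qquad\tau=\sqrt{2n}\,e^{-km\theta^2/8}.$$
*(b) For every $1\le\beta<d$, there is a $(c\epsilon_*,0)$-witness.*

*Proof.* (a) Take $\psi(a)=\Pr(a)\Phi(a)/\mathbb E|\Phi|$. Lemma 2 gives the value of $\Gamma$. Conditioning on at most $\beta$ blocks leaves at least $km$ signs free, so
$$|\mathbb E[\Phi\mid a_J]|\le\max_{\theta\le|t|\le2\theta}|\cos(t/2)|^{km}\le e^{-km\theta^2/8}.$$
Since $\mathbb E|\Phi|\ge p_0$, this gives the value of $\tau$.

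(b) First suppose $k\le d/2$. Take $\theta=1$, and let $m$ be the least even integer exceeding $24\ln(ed/k)+C_0+200$. Then $m\le C\ln(d/k)$.

Let $\Pi$ be the orthogonal projection, in $L^2$ of the law of $a$, onto the span of functions of at most $\beta$ coordinates. For $1\le|t|\le2$, write
$$e^{itR}=\prod_{j=1}^d\big(\mu+h(a_j)\big),\qquad\mu=\cos^m(t/2)\le e^{-m/8},$$
where $\mathbb Eh=0$ and $\mathbb E|h|^2=1-\mu^2$. The terms of the expanded product are orthogonal, and $\Pi$ keeps exactly those with at least $k$ factors $\mu$. Thus
$$\|\Pi e^{itR}\|_2^2=\Pr\big(\mathrm{Bin}(d,\mu^2)\ge k\big)\le\binom dk\mu^{2k}.$$
Integrating against $\chi$ gives $\|\Pi\Phi\|_2\le\kappa:=\binom dk^{1/2}e^{-mk/8}$. Since $d\le\binom dk\le(ed/k)^k\le e^{mk/24}$,
$$n\kappa\le m\binom dk^{3/2}e^{-mk/8}\le me^{-m/16}\le\frac18.$$

The function $\Phi'=\Phi-\Pi\Phi$ is real and even, and has conditional mean zero given any $\beta$ coordinates. By Lemma 2 and $\|R\|_2=\sqrt n/2$,
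$$\mathbb E|\Phi'|\le(C_1+1)p_0,\qquad-\mathbb E[|R|\Phi']\ge\frac{p_0}4-\frac{\kappa\sqrt n}2\ge\frac{p_0}8.$$
Hence $\Pr(a)\Phi'(a)/\mathbb E|\Phi'|$ is a witness with $\tau=0$ and $\Gamma\ge c/(md)\ge c\epsilon_*$.

If $\beta<d/2$, replicate the witness for $(2\beta,\beta)$. It has $\Gamma\ge c/\beta\ge c\epsilon_*$ by (1). ∎

### B.2 Upper Bounds

#### B.2.1 Expressions for the corrected loss

Fix a labeled neighborhood and a weight vector. Put $a_j=\mathbf w\cdot\mathbf x_j\in[-1,1]$ and $u=\frac1{d+1}\sum_{j=0}^da_j$.

Multiply $\frac12(\sigma(\cdot)-y)^2$ by a fixed smooth, compactly supported cutoff equal to 1 on $[-1,1]$. The second distributional derivative of the product is a finite measure, so its Fourier transform is $O((1+\zeta^2)^{-1})$. Fourier inversion gives
$$\tfrac12(\sigma(u)-y)^2=\mathbb E_\zeta\big[g_y(\zeta)e^{i\zeta u}\big],\qquad|g_y|\le C,$$
where $\zeta$ is a standard Cauchy variable. Set
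$$\xi=\frac\zeta{d+1},\qquad z_j=e^{i\xi a_j},\qquad Z=\prod_{j=1}^dz_j.$$
Then $e^{i\zeta u}=z_0Z$. Given an estimate $\hat Z$ computed from the sampled neighbors, define the *corrected loss*
$$\hat\ell(\mathbf w)=\mathrm{Re}\big(g_y(\zeta)z_0\hat Z\big).$$
Its absolute bias is at most $C\,\mathbb E_\zeta|\mathbb E[\hat Z\mid\zeta]-Z|$, and its second moment is at most $C\,\mathbb E|\hat Z|^2$. All bounds below are uniform in the neighborhood and in $\mathbf w$.

For a set $B\subseteq[d]$ containing the omitted neighbors, a complex number $\omega$ with $|\omega|=1$, and $\lambda>0$, put $q_j=\omega\overline{z_j}$ and
$$\hat Z_{B,\omega,\lambda}=\omega^k\Big(\prod_{j\in J}z_j\Big)\,k\binom{|B|}k\int_0^\lambda s^{k-1}\prod_{j\in J\cap B}(1-sq_j)\,ds.\tag{4}$$

#### B.2.2 Lemmas

**Lemma 4.** *Let $G(s,t)=\prod_{j\in B}(1-sq_j+tsq_j)$. Let $G_l(s)$ be its coefficient of $t^l$, and let $Q=\sum_{l<k}G_l$. If the omitted set is a uniform $k$-subset of $B$, then*
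$$\mathbb E\hat Z_{B,\omega,\lambda}=Z\,(1-Q(\lambda)).$$

*Proof.* If $K$ is the omitted set, then $\omega^k\prod_{j\in J}z_j=Z\prod_{j\in K}q_j$. Averaging (4) over $K$ therefore gives $Z\int_0^\lambda kG_k(s)s^{-1}ds$.

The function $G$ depends only on $s(t-1)$, so $s\,\partial_sG=(t-1)\partial_tG$. Comparing coefficients gives $sG_l'=lG_l-(l+1)G_{l+1}$. Summing over $l<k$ yields $sQ'=-kG_k$. Finally, $Q(0)=1$. ∎

**Lemma 5.** *For $\eta\ge20/\beta$, there is a corrected loss with bias at most $C\eta$ and second moment at most $C\exp\big(200k/(\beta d\eta^2)\big)$.*

*Proof.* Let $\rho=\beta/(10d)$. Set $\hat Z=0$ when $|\zeta|>1/\eta$, which has probability at most $\eta$. Otherwise $|\xi|\le\rho/2$, and we use (4) with $B=[d]$, $\omega=1$ and $\lambda=1-\rho$. For $0\le s\le1$,
$$|1-sq_j|^2\le(1-s)^2+s\xi^2.\tag{5}$$
In particular, $|1-\lambda q_j|\le2\rho$. Each term of $Q(\lambda)$ contains more than $\beta$ such factors, and its other factors have modulus at most 1. Hence
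$$|Q(\lambda)|\le\sum_{l>\beta}\binom dl(2\rho)^l\le\sum_{l>\beta}(e/5)^l\le\frac C\beta.$$
With Lemma 4, this proves the bias bound.

Let $v=\beta\xi^2/(2\rho^2)\le d/2$. By (5),
$$|\hat Z|\le k\binom dk\int_0^1s^{k-1}(1-s)^\beta e^{vs}ds=\mathbb Ee^{vX},\qquad X\sim\mathrm{Beta}(k,\beta+1).$$
The moments satisfy $\mathbb EX^l\le k(k+1)\cdots(k+l-1)/d^l$. Therefore
$$|\hat Z|\le(1-v/d)^{-k}\le e^{2kv/d}=e^{100kd\xi^2/\beta}.$$
Now use $|\xi|\le1/(d\eta)$. ∎

To go below $1/\beta$, we must recover higher frequencies. The next lemma shows that few of them are lost, whatever the features are.

**Lemma 6.** *Let $\mu(\zeta)=\frac1d\sum_{j=1}^dz_j$. For $0<\delta\le1/4$,*
$$\Pr\nolimits_\zeta\big(|\mu(\zeta)|<2\delta\big)\le\frac4{d\ln(1/\delta)}.$$

*Proof.* We use the following classical inequality [15]. If $F$ is bounded and analytic in the upper half-plane, then
$$\ln|F(i)|\le\int_{\mathbb R}\frac{\ln|F(\zeta)|}{\pi(1+\zeta^2)}\,d\zeta.$$
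Apply it to $F(\zeta)=\frac1d\sum_{j=1}^de^{i\zeta(1+a_j)/(d+1)}$. This function is bounded by 1 in the upper half-plane and has modulus $|\mu|$ on the real line. Also $F(i)\ge e^{-2/d}$.

The nonnegative variable $\ln(1/|\mu(\zeta)|)$ therefore has mean at most $2/d$. Apply Markov's inequality and $\ln\frac1{2\delta}\ge\frac12\ln\frac1\delta$. ∎

**Lemma 7.** *Let $c_0=3200^{-2}$. If $k\le c_0d$ and $(k/d)^{1/4}\le\delta\le1/4$, there is a corrected loss with bias at most $C/(d\ln(1/\delta))$ and second moment at most $C\delta^{-4k}$.*

*Proof.* Choose a uniform subset $A\subset J$ of size $\lfloor d/2\rfloor$. Put $B=[d]\setminus A$ and $m=|B|$. Write $\mu_I$ for the mean of $z_j$ over $j\in I$.

If $|\mu_A|<\delta$, set $\hat Z=0$. Otherwise use (4) with $\omega=\mu_A/|\mu_A|$ and $\lambda=\delta/200$. Given $A$, the omitted set is uniform in $B$, so Lemma 4 applies.

*Concentration.* Fix $\zeta$. Each of $A$, $B$ and $J\cap B$ is marginally a uniform subset of $[d]$ of size at least $d/4$. Let $D$ be the largest of the three distances $|\mu_I-\mu|$.

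For the mean $M$ of $l$ draws without replacement from numbers in $[-1,1]$, Hoeffding [16] gives $\mathbb Ee^{v(M-\mathbb EM)}\le e^{v^2/(2l)}$. Applying this to both signs of the real and imaginary parts yields
$$\mathbb Ee^{vD}\le12e^{4v^2/d}\quad(v\ge0),\qquad\Pr(D>\delta)\le12e^{-\delta^2d/16}.\tag{6}$$

Let $\Omega$ be the event $|\mu_A|\ge\delta$. On $\Omega$, the mean of $q_j$ over either $B$ or $J\cap B$ is within $2D$ of the real number $|\mu_A|\ge\delta$. We also use
$$|1-z|\le\exp\big(-\mathrm{Re}\,z+|z|^2/2\big)\qquad(z\in\mathbb C).\tag{7}$$

*Bias.* On $|t|=1/2$ we have $\mathrm{Re}(1-t)\ge1/2$ and $|1-t|\le3/2$. Cauchy's coefficient estimate and (7) give, on $\Omega$,
$$|Q(\lambda)|\le2^k\max_{|t|=1/2}|G(\lambda,t)|\le2^k\exp\Big(-\frac{\lambda m\delta}2+3\lambda mD+\frac98\lambda^2m\Big).$$
By (6) and $d/2\le m\le d$,
$$\mathbb E\big[|Q(\lambda)|\mathbf 1_\Omega\big]\le12\cdot2^ke^{-\lambda m(\delta/2-38\lambda)}\le12\cdot2^ke^{-\delta^2d/1600}.$$
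If $|\mu|\ge2\delta$, then $\Omega$ can fail only when $D>\delta$. Hence
$$\big|\mathbb E[\hat Z\mid\zeta]-Z\big|\le\mathbf 1\{|\mu|<2\delta\}+24\cdot2^ke^{-\delta^2d/1600}.$$

We have $\delta^2d\ge\sqrt{kd}$ and $k\le\sqrt{kd}/3200$. The last term is therefore at most $24e^{-\sqrt d/3200}\le C/(d\ln d)$. Average over $\zeta$, using Lemma 6 and $\ln(1/\delta)\le\ln d$.

*Second moment.* Put $l=|J\cap B|=m-k\ge m/2$. For $0\le s\le\lambda$, (6) and (7) give
$$\Big\|\mathbf 1_\Omega\prod_{j\in J\cap B}(1-sq_j)\Big\|_2\le e^{-sl\delta+s^2l/2}\,\|e^{2slD}\|_2\le\sqrt{12}\,e^{-sl(\delta-33s)}\le\sqrt{12}\,e^{-sl\delta/2}.$$
Minkowski's inequality in (4) now gives, for every $\zeta$,
$$\|\hat Z\|_2\le\frac{\sqrt{12}\,m^k}{(k-1)!}\int_0^\infty s^{k-1}e^{-sl\delta/2}ds\le\sqrt{12}\,(4/\delta)^k\le\sqrt{12}\,\delta^{-2k}.\qquad∎$$

**Lemma 8.** *Let $C_2=20/c_0$. For every $\eta\ge C_2\epsilon_*$, there is a corrected loss with bias at most $C\eta$ and second moment at most $Ce^{CH(\eta)}$.*

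*Proof.* If $\eta\ge20/\beta$, then $d\eta\ge1$, so $k/(\beta d\eta^2)\le2H(\eta)$. Apply Lemma 5.

Otherwise, (1) gives $C_2k/(d\beta)\le\eta<20/\beta$. Thus $k\le c_0d$, and consequently $d\eta\le40$. Put $\delta=e^{-60/(d\eta)}\le1/4$. Then
$$\ln(1/\delta)\le\frac{60}{C_2}\ln(d/k)\le\frac14\ln(d/k),$$
so Lemma 7 applies. It gives bias at most $C\eta$ and second moment at most $Ce^{240k/(d\eta)}$. Finally, $H(\eta)\ge k/(41d\eta)$. ∎

### B.3 Convergence and Generalization Results

**Proof of Theorem 1.**

*Upper bound.* Apply Lemma 8 with $\eta$ a small enough constant multiple of $\epsilon$. The bias is then at most $\epsilon/8$, and the second moment is at most $V=Ce^{CH(\epsilon)}$. Use fresh auxiliary randomness for each observation.

The risk lies in $[0,1]$ and is 2-Lipschitz on the unit ball. Take an $\epsilon/8$-net $\mathcal W$ of the ball with $|\mathcal W|\le(24/\epsilon)^r$.

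For i.i.d. variables of variance at most $V$, the median-of-means estimator has error at most $t$ with probability $1-p$ from $C(1+V/t^2)\ln(2/p)$ samples [17]. Apply it to $\hat\ell(\mathbf w)$ for each $\mathbf w\in\mathcal W$, with $t=\epsilon/8$ and $p=\epsilon/(4|\mathcal W|)$. The same observations serve all net points, and $CrV\epsilon^{-2}\ln(2/\epsilon)$ of them suffice.

With probability at least $1-\epsilon/4$, every estimate is within $\epsilon/4$ of the true risk. The net point with the least estimate then has excess risk at most $3\epsilon/4$. Its expected excess risk is therefore at most $\epsilon$.

*Lower bound.* Suppose $N$ observations suffice. First apply Lemma 1 with $a$ uniform on $\{\pm(1,\dots,1)\}$ and an independent sign $s$ of mean $100\epsilon$. Then $\gamma\ge50\epsilon$, which forces $\mathrm{TV}_N\ge1/2$. One observation has Kullback–Leibler divergence at most $C\epsilon^2$, so Pinsker's inequality gives
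$$N\ge c\epsilon^{-2}.\tag{8}$$

We next show that
$$N\ge c\,\epsilon\,e^{cH(\epsilon)}.\tag{9}$$
Suppose $\beta\ge d/2$, and put $\Lambda=1/(400C_1d\epsilon)$. Choose
$$(m,\theta)=\begin{cases}(2,\ \Lambda/2),&\Lambda\le2,\\(2\lfloor\Lambda/2\rfloor,\ 1),&\Lambda>2.\end{cases}$$
In both cases $m\theta\le\Lambda$ and $km\theta^2\ge\frac k2\min(\Lambda,\Lambda^2)\ge cH(\epsilon)$.

Let $n=md$. If $n\theta^2<C_0$, then $H(\epsilon)\le C$, and (9) follows from (8). Otherwise $n\le(n\theta)^2\le(\Lambda d)^2\le\epsilon^{-2}$. Lemma 3(a) then gives a $(200\epsilon,\tau)$-witness with $\tau\le C\epsilon^{-1}e^{-cH(\epsilon)}$. Eq. (3) forces $N\tau\ge1/2$, proving (9).

If $\beta<d/2$, run the same argument for $(2\beta,\beta)$ and replicate the witness. The resulting value $\Gamma=100\epsilon$ still forces $N\tau\ge1/2$. By (1), $\epsilon\ge1/(2\beta)$, so the exponent for $(2\beta,\beta)$ satisfies
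$$\frac1{\epsilon(1+2\beta\epsilon)}\ge\frac1{4\beta\epsilon^2}\ge\frac{H(\epsilon)}4.$$
Thus (9) holds in all cases.

The geometric mean of (8) and (9), with weights $5/6$ and $1/6$, gives $N\ge c\epsilon^{-3/2}e^{cH(\epsilon)}$. For sufficiently small $\epsilon$, this implies the stated bound. ∎

**Proof of Theorem 2.** Part (b) follows from the upper bound of Theorem 1 when $C\epsilon_*\le1$, and is trivial otherwise.

For (a), take the witness of Lemma 3(b). Evenness and vanishing marginals are homogeneous linear equations with integer coefficients in its finitely many masses. Rational solutions are dense among real solutions. After a small perturbation and renormalization, we may therefore assume that the masses are rational, losing at most a factor of two in $\Gamma$.

The instances $P_\pm$ are now uniform distributions over finite lists that differ only in their labels. Realize each entry as a separate clique on $d+1$ vertices with one labeled vertex. This gives a finite $d$-regular graph, and a second copy can supply the test nodes. Since $\tau=0$, the observation laws coincide. Eq. (3) gives the claim for every $N$. ∎

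**Proof of Corollary 3.** The least worst-case risk is non-increasing in $N$, so its limit exists. Write $S=\sum_{d>\beta}\nu_d\,\epsilon_*(d,\beta)$.

For the upper bound, use the exact loss when $d\le\beta$, and Lemma 8 with $\eta=C_2\epsilon_*(d,\beta)$ otherwise. The overall bias is at most $CS$, and the second moment is uniformly bounded. The net argument, with its mesh, tolerance and failure probability tending to zero, gives excess risk at most $CS+o(1)$.

For the lower bound, draw $d\sim\nu$ first. If $d>\beta$, use the witness of Lemma 3(b), with its sign chosen so that $\mathbb E[s|\bar a|\mid d]>0$. If $d\le\beta$, take $a=0$ and a fair sign $s$. The computation in Lemma 1 is unchanged when $\alpha_1,\alpha_2,\gamma$ are also averaged over $d$. The two observation laws coincide and $\gamma\ge cS$, which completes the proof. ∎
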